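# When Is a Downsampled Sparse Graph a Smaller Graph of the Same Model?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sparse random graph model used by Shu et al. to study graph convolutional networks (GCNs) offers two ways to obtain a small training graph: downsample a large graph, or run the model at a smaller size. We ask whether the results differ by anything other than isolated nodes. We answer this in total variation for kernels that are dominated by a product kernel and whose degree function decays like $u^{-\gamma}$. At bounded expected average degree there are three sharp thresholds. The two graphs are asymptotically indistinguishable for every kernel exactly when $\gamma>3$, for degree-corrected kernels exactly when $\gamma>(5+\sqrt{17})/4$, and for at least one kernel exactly when $\gamma>2$. When they are indistinguishable, every training algorithm has the same outcome on both. For degree-corrected kernels, a one-layer GCN separates them whenever any method can. We also find the sample size at which a downsampled graph forgets the size of the original.

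## I. Introduction

GCNs for large graphs are often trained on a random subgraph, and the weights are then applied to the whole graph. To understand this practice, one needs to know what kind of graph the training sample is.

Shu, Sheng, Ji, Feng and Hu [1] study it in a sparse model built on [2]. A graph with $N$ nodes is drawn from an integrable kernel restricted to a window $[0,t_N]$. They stress that downsampling this graph differs from generating a smaller one, because downsampling keeps the window and a smaller model graph has a shorter window. However, at bounded average degree almost all nodes of either graph are isolated, and isolated nodes pass no messages. This raises a question: once they are removed, can any algorithm tell the two graphs apart?

Earlier work does not decide this. Transferability bounds [1], [3], [4], [5] compare the outputs of networks with controlled filters, so they do not cover arbitrary algorithms. The convergence results of [2] use the stretched cut distance, which ignores a vanishing fraction of the edges. Section VII of [2] replaces shrinking the window by uniform node sampling as a simplification, which is the step examined here.

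For the untruncated Poisson model, known as the graphex process, node sampling gives exactly an earlier stage of the process [6], and this property characterizes such processes [7]. The window destroys this invariance. Truncation bounds for related models [8], [9] control total variation by the probability that a discarded node is used at all. In our setting that argument gives only the range $\gamma>3$.

We show that polynomially many edges can be lost without leaving a detectable trace, and we determine how many. Our notion of closeness is asymptotic equivalence, as in [10]. Caron and Rousseau [11] studied kernels of our degree-corrected form and found the limiting fraction of leaves. Our test uses the next-order correction to that fraction. Xu et al. [12] relate an unknown sampling rate to node counts and a tail index. Using singletons to measure what is unseen goes back to Good [13].

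**Contributions:**

- We determine when a downsampled graph is equivalent to a smaller graph of the model, for every kernel, for degree-corrected kernels, and for some kernel. The three thresholds are sharp, including their endpoints, and cover all scale functions $t_N=N^\beta$ with $0<\beta\le 1/2$.
- We find the sharp sample size above which the size of the original graph can be recovered from the sampled edges. A one-layer GCN attains it.

## II. Preliminaries

Let $\mathbf S$ be the adjacency matrix of a graph $\mathbf G$. A GCN layer maps signals $\boldsymbol x_i$ to $\sigma\big(\sum_i h_{ij}(\mathbf S)\boldsymbol x_i\big)$, where the $h_{ij}$ are polynomials and $\sigma$ acts entrywise. Deleting isolated nodes does not change the output at other nodes.

The *reduced graph* $[\mathbf G]$ is the isomorphism class of $\mathbf G$, with its signal, after the isolated nodes are deleted. For random graphs, $d(\mathbf G,\mathbf G')$ denotes the total variation distance between the laws of $[\mathbf G]$ and $[\mathbf G']$.

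Let $E$, $V$ and $L$ be the numbers of edges, non-isolated nodes and leaves (nodes of degree one). A one-layer GCN computes all three. Apply the filters $\mathbf S-k\mathbf I$ to the constant signal, followed by ReLU and sum pooling. The outputs $y_k=\sum_i(\deg i-k)_+$ satisfy

$$2E=y_0,\qquad V=y_0-y_1,\qquad L=y_0-2y_1+y_2. \tag{1}$$

Positive constants $c,C$ may change from line to line and depend only on the model.

## III. The Sparse Graph Model and Downsampling

### A. The Sparse Random Graph Model

Each node has a latent label $x=(u,\zeta)$, consisting of a position $u\ge0$ and a mark $\zeta\in[0,1]$. A kernel is a symmetric measurable function $W(x,x')\in[0,1]$. The graph $\mathbf G(n,t)$ has $n$ independent labels, uniform on $[0,t]\times[0,1]$, and joins each pair independently with probability $W$. The sparse model is

$$\mathbf G_N=\mathbf G(N,t_N),\qquad t_N=N^\beta,\qquad 0<\beta\le \tfrac12 .$$

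Its expected average degree has order $N^{1-2\beta}$. The main case in [1] is $\beta=1/2$, with a kernel that ignores the marks. Marks are a convenient way to describe communities, and Section V shows how to remove them.

Features and training labels form a signal $X(\zeta)$, where $X$ is any fixed measurable function. We do not use the signal $X(u/t_N)$ of [1], because its definition already involves the window.

Fix $\gamma>1$, and put $\alpha=1/\gamma$ and $f(u)=(1+u)^{-\gamma}$. The class $\mathcal K_\gamma$ consists of the kernels satisfying two assumptions.

**AS1:** $W(x,x')\le Cf(u)f(u')$.

**AS2:** $\int W(x,x')\,dx'\ge cf(u)$.

A kernel is *degree-corrected* if

$$W(x,x')=f(u)f(u')\,\omega(\zeta,\zeta'),$$

where $\omega$ is any graphon whose degree function $\bar\omega(\zeta)=\int\omega(\zeta,\zeta')\,d\zeta'$ is bounded away from zero. These kernels belong to $\mathcal K_\gamma$.

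### B. Downsampling and the Matching Size

Downsampling $\mathbf G_N$ to $n$ nodes gives $\mathbf G_{N,n}=\mathbf G(n,t_N)$. This graph has $\rho=n/t_N$ nodes per unit length. The model graph with the same intensity has size

$$m_*=\lceil\rho^{1/(1-\beta)}\rceil ,$$

which is $\lceil n^2/N\rceil$ when $\beta=1/2$. Its window is asymptotic to $\rho^\kappa$, where $\kappa=\beta/(1-\beta)$. For $n\le N/2$, the expected number of edges of $\mathbf G_{N,n}$ that leave this shorter window has order $\rho^\theta$, where

$$\theta=2-\kappa(\gamma-1).$$

**Definition 1.** Let $\Delta(N,n)=\inf_{m\ge1}d(\mathbf G_{N,n},\mathbf G_m)$. A sequence of pairs $(N,n)$ is *admissible* if $n\le N/2$ and $\rho\to\infty$. A kernel is *consistent* if $\Delta\to0$ along every admissible sequence.

The condition $\rho\to\infty$ says that the expected number of sampled edges diverges. Because of the infimum, a negative result excludes every possible size $m$.

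## IV. Transferability Between Downsampled and Smaller Graphs

**Theorem 1** (Consistency of Downsampling). *Let $\gamma>1$ and $0<\beta\le1/2$.*

*(a) Every kernel in $\mathcal K_\gamma$ is consistent if and only if $\theta<0$.*

*(b) A degree-corrected kernel is consistent if and only if $\theta<(1+\alpha)/2$. If $\theta>(1+\alpha)/2$, then $\Delta\to1$ along every admissible sequence.*

*(c) With a constant signal, some kernel in $\mathcal K_\gamma$ is consistent if and only if $\theta<1/2+\alpha$. If $\theta>1/2+\alpha$, then $\Delta\to1$ for every kernel in $\mathcal K_\gamma$ and every admissible sequence.*

*In all positive statements one may take $m=m_*$. The negative statements in (b) and (c) hold even if only the GCN outputs (1) are observed.*

**Discussion.** At bounded expected average degree we have $\theta=3-\gamma$, and the theorem reads as follows. Here $\gamma_*=(5+\sqrt{17})/4\approx2.281$.

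| Tail exponent | Consistent kernels in $\mathcal K_\gamma$ |
|---|---|
| $\gamma>3$ | all |
| $\gamma_*<\gamma\le3$ | all degree-corrected kernels, but not all kernels |
| $2<\gamma\le\gamma_*$ | some kernels, but no degree-corrected kernel |
| $1<\gamma\le2$ | none |

The thresholds have different causes. In (a), there are no extra edges with high probability. In (b), the extra edges create leaves. The graph already has about $\rho^{1+\alpha}$ leaves, and their counting noise conceals $o(\rho^{(1+\alpha)/2})$ more. In (c), the latent labels of about $\rho$ hubs cause relative fluctuations of order $\rho^{-1/2}$ in the number of leaves. For a degree-corrected kernel these fluctuations cancel in $V-\gamma L$, but a suitable kernel makes them impossible to remove.

Since processing cannot increase total variation, the theorem applies directly to training.

**Corollary 1.** *In any positive case of Theorem 1, let $\mathcal A$ be a randomized training algorithm and $R_N$ a $[0,1]$-valued function of its output, such as the expected loss on a fresh copy of $\mathbf G_N$. Along every admissible sequence, uniformly in $\mathcal A$ and $R_N$,*

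$$\mathbb E\,R_N(\mathcal A[\mathbf G_{N,n}])-\mathbb E\,R_N(\mathcal A[\mathbf G_{m_*}])\to0 .$$

Thus transfer from a downsampled graph is the same problem as transfer across model sizes. No assumption on depth, width, filters or optimization is needed.

When the window can be detected, it carries information about $N$. The next theorem says how many sampled nodes are needed to read it.

**Theorem 2** (Recovering the Original Size). *Let $W$ be degree-corrected, $\beta=1/2$, $n\le N$ and $n/\sqrt N\to\infty$. Put*

$$n_*=N^{\frac12+\frac{\gamma(\gamma-1)}{3\gamma-1}} .$$

*(a) If $n/n_*\to\infty$, then the following function of $[\mathbf G_{N,n}]$ satisfies $\hat N/N\to1$ in probability:*

$$\hat N=\left|\frac{2(\gamma-1)E}{V-\gamma L+\sqrt{2E/\|W\|_1}}\right|^{2/(\gamma-1)} .$$

*(b) If $n/n_*\to0$, then $d(\mathbf G_{N,n},\mathbf G_{N',n'})\to0$ for every sequence $N'\ge N$, where $n'=\lfloor n\sqrt{N'/N}\rfloor$.*

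For example, $n_*=N^{9/10}$ when $\gamma=2$. Below this size, even an observer who knows the kernel cannot tell whether the sample came from an arbitrarily larger graph.

We do not determine the limiting value of $\Delta$ at the thresholds of Theorem 1. Kernels that violate AS1 are also outside our results.

## V. Examples

**Example 1: the exponential kernel.** The experiments of [1] use $\min\{1,c_de^{-u-u'}\}$. This kernel satisfies AS1 for every $\gamma$, and the positive half of Theorem 1(a) uses only AS1. It is therefore consistent. Up to isolated nodes, its downsampled graphs are asymptotically its model graphs of size $n^2/N$.

**Example 2: a kernel that exposes extra edges.** Let $z_k=2^{k!}$ and $Z=\bigcup_{k\ge2}[z_k,2z_k]$. For $u\le z$, set

$$W(u,z)=\begin{cases}1,&u,z\in(1,2],\\ f(z),&u\in(1,2],\ z\in Z,\\ f(z),&u\in[0,1],\ z\in(2,\infty)\setminus Z,\\0,&\text{otherwise.}\end{cases}$$

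This kernel lies in $\mathcal K_\gamma$. It shows that threshold (a) is sharp.

**Example 3: a kernel that conceals extra edges.** Fix an integer $K\ge2$. By linear independence of powers, there is a function $g:(1,2]\to[-1,1]$ with

$$g_1:=\int_1^2g(y)y^{-\gamma}dy>0,\qquad \int_1^2g(y)y^{-q\gamma}dy=0\quad(q=2,\dots,K). \tag{2}$$

On the circle $\mathbb R/\mathbb Z$, define

$$\psi(y)=\tfrac12+\operatorname{dist}(y+\tfrac14,\mathbb Z),\qquad \chi=\mathbf 1_{[-1/8,1/8]}-\mathbf 1_{[3/8,5/8]} .$$

Then $1/2\le\psi\le1$, and direct integration gives

$$\int\psi(\xi-\phi)\chi(\phi)\,d\phi=\xi/2\qquad(|\xi|\le1/8). \tag{3}$$

Call a node a *hub* if its position is at most $1$. The mark of hub $i$ encodes independent variables $\xi_{i0},\xi_{i1},\dots$, each with density proportional to $\cos^2(8\pi\xi)$ on $[-1/16,1/16]$. The mark of a node at $z\in(2^j,2^{j+1}]$ encodes a phase $\phi$ with density $1+g(z/2^j)\chi(\phi)$. This node is joined to hub $i$ with probability

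$$z^{-\gamma}\psi(\xi_{ij}-\phi).$$

There are no other edges. This kernel lies in $\mathcal K_\gamma$, and for large $K$ it shows that threshold (c) is sharp. Examples 2 and 3 are not Lipschitz.

**Removing the marks.** Divide each $[j,j+1]$ into intervals $I$ of length at most $e^{-j}$, and compose $W$ with measure-preserving maps $I\to I\times[0,1]$. The result is a kernel on $\mathbb R_+^2$ that still lies in $\mathcal K_\gamma$. The two versions of $\mathbf G(n,t)$ can be coupled to agree unless a node falls in the interval containing $t$. This has probability $O(\rho e^{-t})$, which tends to zero for $t\ge\rho^\kappa$. Hence Theorem 1(c) also holds for kernels without marks.

## Appendix A: Preliminaries

Let $\Gamma(\rho,t)$ be defined like $\mathbf G(n,t)$, but with labels forming a Poisson process of intensity $\rho$ on $[0,t]\times[0,1]$. Throughout, $\rho\to\infty$, and we write

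$$s=\rho^\alpha,\qquad \ell=\rho^{1+\alpha},\qquad \delta=\rho^2t^{1-\gamma}.$$

A node at position $s$ has expected degree of order one. Note that $\ell=o(\rho^2)$, and

$$\delta/\ell=(t/s)^{1-\gamma},\qquad \rho t^{-\gamma}\le\delta/\ell\quad\text{if }t\ge s. \tag{4}$$

We use four standard facts.

**(F1)** $d_{TV}(\mathrm{Bin}(n,p),\mathrm{Poi}(np))\le p$ [14].

**(F2)** Two vectors of independent Poisson variables with means $(a_i)$ and $(b_i)$ satisfy

$$d_{TV}^2\le\sum_i(\sqrt{a_i}-\sqrt{b_i})^2\le\sum_i\min\{|a_i-b_i|,\ (a_i-b_i)^2/b_i\}.$$

This follows from their Hellinger affinity, $\exp\big(-\frac12\sum_i(\sqrt{a_i}-\sqrt{b_i})^2\big)$.

**(F3)** Let $F$ be a symmetric function of $\mathbf G=\mathbf G(n,t)$ and its labels, and let $\mathbf G^-$ be $\mathbf G$ without its last node. Then

$$\operatorname{Var}F\le n\,\mathbb E\big(F(\mathbf G)-F(\mathbf G^-)\big)^2 .$$

This is the Efron–Stein inequality [15, Section 3.1]. The independent variables are the labels, each grouped with the coins for its edges to earlier nodes.

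**(F4)** If two laws $P,P'$ have total variation distance $d_0<1$, then every square-integrable statistic $F$ satisfies

$$|\mathbb EF-\mathbb E'F|\le\varepsilon\,(\operatorname{Var}F+\operatorname{Var}'F)^{1/2},\qquad \varepsilon=\sqrt{2d_0/(1-d_0)} .$$

To see this, let $a$ be the difference of the means and center $F$ at their midpoint. Cauchy–Schwarz against $|P-P'|\le P+P'$ gives $a^2\le2d_0(\operatorname{Var}F+\operatorname{Var}'F+a^2/2)$.

## Appendix B: Proof of Sampling Lemmas

**Lemma 1.** *Assume AS1. If $|n-\rho t|\le1$ and $\delta=o(\rho)$, then $d(\mathbf G(n,t),\Gamma(\rho,t))\to0$.*

*Proof.* Choose $a=o(t)$ with $\rho a^{1-\gamma}\to0$. In both graphs, the expected number of edges with both ends beyond $a$ is $O(\rho^2a^{2-2\gamma})=o(1)$, so we may omit these edges. By (F1) and (F2), the labeled graphs on $[0,a]$ can be coupled to agree with probability tending to one. Condition on this common graph, and let $k$ be its number of nodes.

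Let $q$ be the probability that a uniform node in $(a,t]$ has a neighbor among these $k$ nodes. By AS1, $q\to0$ in probability. The numbers of such nodes in the two models are $\mathrm{Bin}(n-k,q)$ and $\mathrm{Poi}(\rho(t-a)q)$. Given their number, their marks and neighborhoods are independent and have the same law in both models. By (F1) and (F2), the conditional distance is at most

$$q+\frac{|k-\rho a|+1}{\sqrt{\rho(t-a)}} .$$

This tends to zero in probability, since $k-\rho a=O_P(\sqrt{\rho a})$. ∎

**Lemma 2.** *Let $W\in\mathcal K_\gamma$, $\rho=n/t$, $t\to\infty$ and $r=\min\{s,t\}$. Define*

$$\lambda(x)=\rho\int_{u'\le t}W(x,x')\,dx',\qquad v(\rho,t)=\rho\int_{u\le t}(1-e^{-\lambda(x)})\,dx .$$

*In $\mathbf G(n,t)$ we have*

$$\mathbb EE=\tfrac12\|W\|_1\rho^2\big(1+O(t^{1-\gamma}+\rho^{-1})\big),\qquad \operatorname{Var}E=O(\rho^3), \tag{5}$$

$$\mathbb EV=v(\rho,t)+O(1)\asymp\rho r,\qquad \operatorname{Var}V=O(\rho r^2). \tag{6}$$

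*If $W$ is degree-corrected and $t/s\to\infty$, then $Y=V-\gamma L$ satisfies*

$$\mathbb EY=-\rho+(1+o(1))(\gamma-1)\|W\|_1\delta+O(1),\qquad \operatorname{Var}Y=O(\ell+\delta^2/\rho). \tag{7}$$

*Proof.* The mean in (5) follows from AS1. By (F3), $\operatorname{Var}E\le n\,\mathbb E\deg^2\le C(\rho^2+\rho^3)$, and this bound holds for all $n$ and $t$.

For large $t$, AS1 and AS2 give $\lambda(x)\asymp\rho f(u)$. Given its label, a node has degree $\mathrm{Bin}(n-1,p)$, where $p=\lambda/n\le1/2$. For $j=1,2$ we have $|(1-p)^{n-j}-e^{-\lambda}|\le C(\lambda+\lambda^2)e^{-\lambda}/n$. Hence, uniformly in $x$,

$$\mathbb P(\deg=0\mid x)=e^{-\lambda}+O(1/n),\qquad \mathbb P(\deg=1\mid x)=\lambda e^{-\lambda}+O(1/n). \tag{8}$$

Since $\int_0^t\min\{1,\rho f\}\asymp r$, this proves the mean in (6).

Write $f_i=f(u_i)$ and $Q_k=\sum_if_i^k\mathbf 1\{\deg i\le1\}$. Given the labels of $i$ and of one other node, $\mathbb P(\deg i\le1)\le Ce^{-c\rho f_i}$. The probability that both nodes have degree at most one is bounded by the geometric mean of their two bounds. Also $\int_0^tf^ke^{-c\rho f}\le C\rho^{-k}r$ for fixed $k\ge1$. Expanding the square gives

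$$\mathbb EQ_k^2\le C(\rho^{1-k}r)^2,\qquad k=1,2,3. \tag{9}$$

Adding a node at position $u$ increases $V$ by the indicator that it is non-isolated, plus the number of its previously isolated neighbors. Given $\mathbf G^-$ and all labels, this number is a sum of independent Bernoulli variables with total mean at most $Cf(u)Q_1(\mathbf G^-)$. Since $n\,\mathbb Ef_n^k\le C\rho$, facts (F3) and (9) give

$$\operatorname{Var}V\le C\big(\mathbb EV+\rho\,\mathbb EQ_1+\rho\,\mathbb EQ_1^2\big)=O(\rho r^2).$$

Now let $W$ be degree-corrected. Then $\lambda=A(\zeta)f(u)$, where $A(\zeta)=\rho\bar\omega(\zeta)\int_0^tf\asymp\rho$. Differentiation gives

$$\partial_u\big[(1+u)(1-e^{-\lambda})\big]=1-e^{-\lambda}-\gamma\lambda e^{-\lambda}, \tag{10}$$

$$\partial_u\big[(1+u)fe^{-\lambda}\big]=(1-\gamma+\gamma\lambda)fe^{-\lambda}. \tag{11}$$

By (8) and (10),

$$\mathbb EY=\rho(1+t)\int(1-e^{-A(\zeta)f(t)})\,d\zeta-\rho+O(1).$$

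Here $Af(t)\to0$ uniformly, and $\int\bar\omega=(\gamma-1)^2\|W\|_1$. This proves the mean in (7).

A new neighbor changes the contribution of an isolated node to $Y$ by $1-\gamma$, and that of a leaf by $\gamma$. Other contributions do not change. Define

$$R(\zeta)=\sum_i\omega(\zeta,\zeta_i)f_i\big[(1-\gamma)\mathbf 1\{\deg i=0\}+\gamma\mathbf 1\{\deg i=1\}\big].$$

When a node $(u,\zeta)$ is added, the total change at its neighbors has conditional mean $f(u)R(\zeta)$ and conditional variance at most $Cf(u)Q_1$. Both quantities are evaluated in $\mathbf G^-=\mathbf G(n-1,t)$. Thus

$$\operatorname{Var}Y\le C\big(\ell+\rho\sup_\zeta\mathbb ER(\zeta)^2\big).$$

By (8) and (11), $\mathbb ER(\zeta)=O(\rho t^{1-\gamma}+1)=O(\delta/\rho+1)$.

To bound the variance of $R(\zeta)$, apply (F3) again. A new node contributes at most $Cf(u)\mathbf 1\{\deg\le1\}$ itself. It changes the term of each neighbor $i$ of previous degree at most one by at most $Cf_i$. Therefore

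$$\operatorname{Var}R(\zeta)\le C\big(\mathbb EQ_2+\rho\,\mathbb EQ_3+\rho\,\mathbb EQ_2^2\big)=O(s^2/\rho).$$

Since $s^2\le\ell$, the variance bound in (7) follows. ∎

## Appendix C: Proof of Concealment Lemmas

The first lemma extracts a binomial component from the leaves, in the spirit of McDonald's Bernoulli-part method [16].

**Lemma 3.** *Let $W$ be degree-corrected. If $\delta=o(\sqrt\ell)$ and $T\ge t$, then $d(\Gamma(\rho,t),\Gamma(\rho,T))\to0$.*

*Proof.* The graph for a general $\omega$ is obtained from the graph for $\omega\equiv1$ by assigning independent marks and keeping each edge with probability $\omega$. This is a random operation on reduced graphs, so it suffices to treat $\omega\equiv1$ with no signal. By (4), $t/s\to\infty$.

*Step 1: the outer nodes are leaves.* Call nodes in $[0,t]$ inner and nodes in $(t,T]$ outer, and put $\tau=\int_t^Tf$. The expected number of edges between outer nodes is $O(\delta^2/\rho^2)=o(1)$, so we omit them. Given the labeled inner graph, the numbers of outer nodes whose only neighbor is $i$ are independent Poisson variables with means

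$$\rho\int_t^Tf(z)f_i\prod_{j\ne i}(1-f(z)f_j)\,dz .$$

Replacing these means by $\rho\tau f_i$ causes an expected total error of $O(\rho^3t^{1-2\gamma})$. The expected number of outer nodes with two or more neighbors obeys the same bound. By (4), this bound is $O(\delta^2/\ell)=o(1)$.

We may therefore replace $\Gamma(\rho,T)$ by the inner graph with $\mathrm{Poi}(\rho\tau f_i)$ leaves added independently at each node $i$.

*Step 2: a supply of free nodes.* Color the inner nodes red or blue by fair coins, and add the leaves one color at a time. By symmetry and the triangle inequality, it suffices to show that adding them at the red nodes changes the law by $o(1)$, whether or not the blue nodes have received theirs.

Let $\mathcal R$ be the set of blue nodes in $[s,2s]$. Call a node of $\mathcal R$ *free* if it has no blue neighbor, no added leaf, and at most one red neighbor.

With high probability, $|\mathcal R|\asymp\ell$ and the sum of $f_i$ over each color has order $\rho$. Each $z\in\mathcal R$ has $f_z\asymp1/\rho$. Given positions and colors, these nodes independently have no inner neighbor outside $\mathcal R$, each with probability at least $c$. The expected number of edges inside $\mathcal R$ is $O(\ell^2/\rho^2)=o(\ell)$. The expected number of added leaves is $O(\delta)=o(\ell)$. Hence there are at least $c\ell$ free nodes with high probability.

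*Step 3: a binomial component.* Condition on positions, colors, the set of free nodes, and all edges not incident to free nodes. The free nodes remain independent. A free node $z$ is isolated, or is joined to the red node $i$, with probabilities proportional to $1$ and $f_zf_i/(1-f_zf_i)$ respectively.

Let $F=\sum_{i\text{ red}}f_i$. Let $\pi$ be the law that leaves a node isolated with probability $1/2$ and joins it to $i$ with probability $f_i/(2F)$. Since $f_zF\asymp1$, the law of each free node is a mixture in which $\pi$ has a fixed weight $c>0$. Condition on which nodes use $\pi$ and on the choices of all the others. With high probability, the number $M$ of nodes using $\pi$ is at least $c\ell$.

The reduced graph is now obtained from a fixed graph by attaching $B\sim\mathrm{Bin}(M,1/2)$ leaves, independently with probabilities $f_i/F$. Adding the new leaves replaces $B$ by $B+P$, where $P\sim\mathrm{Poi}(\rho\tau F)$ is independent. By unimodality,

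$$d_{TV}(B,B+1)=\max_k\mathbb P(B=k)\le M^{-1/2}.$$

Hence $d_{TV}(B,B+P)\le\rho\tau F/\sqrt M=O(\delta/\sqrt\ell)\to0$. ∎

The second lemma combines a translation symmetry with two familiar lower-bound tools, moment matching [17] and the second moment of a likelihood ratio [18].

**Lemma 4.** *Suppose $\theta<1/2+\alpha$. Let $W$ be the kernel of Example 3, with a constant signal and with $K$ large enough in terms of $\beta$ and $\gamma$. If $t\asymp\rho^\kappa$ is a power of two and $T\ge t$, then $d(\Gamma(\rho,t),\Gamma(\rho,T))\to0$.*

*Proof.* Since $\theta\ge3-\gamma$, the hypothesis forces $\gamma>2$. It also gives $\delta=o(\ell/\sqrt\rho)$.

Use the same hubs in both graphs and condition on their number $k$. We may assume $k\le2\rho$. Given the marks of the hubs, the numbers of nodes with neighborhood exactly $S$, for nonempty $S\subseteq\{1,\dots,k\}$, are independent Poisson variables. These counts determine the reduced graph. Denote their means by $\Lambda_S$ for the window $t$, and by $\Lambda_S+\Lambda'_S$ for the window $T$. Positions in $[s,2s]$ alone give

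$$\Lambda_S\ge c\,\ell\,(c/\rho)^{|S|}. \tag{12}$$

*Step 1: only leaves matter.* Let $b_i$ be the conditional expected number of neighbors of hub $i$ in $(t,T]$. Then $0\le b_i\le\delta/\rho$. Integrating powers of $z^{-\gamma}$ over $(t,\infty)$ and using (4), we get

$$|\Lambda'_{\{i\}}-b_i|\le\frac{2\delta^2}{\ell\rho},\qquad \Lambda'_S\le\frac{\delta^2}{\ell\rho^{|S|}}\quad(|S|\ge2).$$

Replace $\Lambda'_{\{i\}}$ by $b_i$, and every other $\Lambda'_S$ by zero. By (F2) and (12), the squared total variation cost is at most

$$\frac{C\delta^4}{\ell^3}\sum_{q\ge1}\frac{(2\rho)^q}{q!}\,\frac{\rho^{-2q}}{(c/\rho)^q}=O(\delta^4/\ell^3)=o(\ell/\rho^2)=o(1).$$

*Step 2: the added means can be made equal.* Because $t$ is a power of two, the $b_i$ depend only on the $\xi_{ij}$ with $2^j\ge t$. The $\Lambda_S$ depend only on the remaining $\xi_{ij}$. Condition on the latter. The $b_i$ are then independent and identically distributed, with a deterministic mean $b$.

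Compare the mixture over $(b_i)$ with the law in which every $b_i$ equals $b$. If $b_i'$ are independent copies, the second moment of the likelihood ratio is

$$\prod_{i=1}^k\mathbb E\exp\left(\frac{(b_i-b)(b_i'-b)}{\Lambda_{\{i\}}+b}\right).$$

Each exponent has mean zero and absolute value at most $C\delta^2/(\rho\ell)$. By Hoeffding's lemma, the product is at most $\exp(C\delta^4/(\rho\ell^2))$. Since $\delta^4/(\rho\ell^2)=o(\rho^{2\alpha-1})=o(1)$, this replacement also costs $o(1)$.

It remains to show that adding $b$ to every $\Lambda_{\{i\}}$ changes the law of the counts by $o(1)$, after averaging over the marks.

*Step 3: a common shift of the marks.* Choose $\eta>0$, and then $K$, so that

$$\eta(\gamma-1)<\tfrac12+\alpha-\theta,\qquad \gamma\eta(K+1)>1+\alpha+\eta .$$

Choose $J$ with $2^J\asymp\rho^{\alpha+\eta}$. Since $(\kappa-\alpha)(\gamma-1)=1+\alpha-\theta$, we have $2^{J+1}\le t$ eventually. With $\psi_i=\psi(\xi_{iJ}-\phi)$, the block $(2^J,2^{J+1}]$ contributes to $\Lambda_S$ the amount

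$$\rho\int_{2^J}^{2^{J+1}}\!\!\int\big(1+g(z/2^J)\chi(\phi)\big)\prod_{i\in S}z^{-\gamma}\psi_i\prod_{i\notin S}(1-z^{-\gamma}\psi_i)\,d\phi\,dz .$$

The part coming from the summand $1$ is invariant under a common shift of all $\xi_{iJ}$.

In the part coming from $g\chi$, expand the products in powers of $z^{-\gamma}$. There is no constant term, because $S$ is nonempty. The terms of degrees $2,\dots,K$ vanish by (2). The linear term occurs only for $S=\{i\}$. By (3), for $|\xi_{iJ}|\le1/8$ it equals $w\,\xi_{iJ}$, where

$$w=\tfrac12g_1\rho\,2^{J(1-\gamma)} .$$

The absolute coefficients of degree $q$, summed over all $S$, total at most $2^q\binom kq\le(4\rho)^q/q!$. So the remaining terms, summed in absolute value over $S$, are at most

$$\rho\,2^J\sum_{q>K}\frac{(4\rho\,2^{-J\gamma})^q}{q!}=O\big(\rho^{1+\alpha+\eta-\gamma\eta(K+1)}\big)=o(1),$$

uniformly in the marks.

Now shift every $\xi_{iJ}$ by

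$$h=b/w=O\big(\rho^{\theta-1-\alpha+\eta(\gamma-1)}\big)=o(\rho^{-1/2}).$$

This adds $b$ to each $\Lambda_{\{i\}}$ and leaves the other means unchanged, up to a total error of $o(1)$. By (F2), that error is negligible.

Finally, the density of $\xi_{iJ}$ has a compactly supported Lipschitz square root. The squared Hellinger distance between the shifted and unshifted marks is therefore $O(kh^2)=o(1)$. Hence the shift changes the law of the counts by $o(1)$. ∎

## Appendix D: Proof of Theorem 1

Put $t=\rho^\kappa$ and $T=t_N$. Then $\delta=\rho^\theta$ and $T/t=(N/n)^\kappa\ge2^\kappa$.

*Positive statements.* In all three cases $\theta<1$. For (c), this is because $\gamma>2$. Moreover, $t\le t_{m_*}\le T$ and $|m_*-\rho t_{m_*}|\le1$. By Lemma 1, it suffices to compare $\Gamma(\rho,t_{m_*})$ with $\Gamma(\rho,T)$.

In (a), couple them by restriction. By AS1, the expected number of additional edges is $O(\delta)=o(1)$. In (b), apply Lemma 3. In (c), use Lemma 4 to compare both graphs with $\Gamma(\rho,t_0)$, where $t_0\in(t/2,t]$ is a power of two.

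*The edge count fixes the competing size.* Let $m$ be any sequence of sizes, and put $\rho_m=m/t_m$, so that $t_m=\rho_m^\kappa$. Let $d_0\le d(\mathbf G_{N,n},\mathbf G_m)$ be the distance between the two laws of $(E,V,L)$. Suppose that $d_0$ stays bounded away from $1$ along a subsequence. Then $\varepsilon$ in (F4) is bounded along it.

If $\rho_m\le\rho/2$, the means of $E$ differ by at least $c\rho^2$, while both variances are $O(\rho^3)$. This contradicts (F4) for large $\rho$. Hence (5) applies to both graphs, and (F4) gives

$$|\rho_m/\rho-1|\le C\big(\varepsilon\rho^{-1/2}+t^{1-\gamma}+\rho^{-1}\big). \tag{13}$$

In particular, $\rho_m\sim\rho$ and $t_m\sim t$.

*Negative statement in (c).* By (6), the standard deviation of $V$ is $O(\rho^{-1/2})$ times its mean in both graphs. Also $v(\rho_m,t_m)/v(\rho,t_m)$ lies between $\rho_m/\rho$ and its square, because $1-e^{-y}$ is increasing and concave. Combining (F4) with (13) gives

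$$\frac{v(\rho,T)}{v(\rho,t_m)}-1\le C\big(\varepsilon\rho^{-1/2}+t^{1-\gamma}+\rho^{-1}\big).$$

On the other hand,

$$v(\rho,T)-v(\rho,t_m)\ge\rho\int_{t_m}^T(1-e^{-c\rho f(u)})\,du\ge c\min\{\rho t,\delta\}.$$

By (4) and (6), the relative difference is at least $c\min\{1,\delta/\ell\}$. Since $t^{1-\gamma}=o(\min\{1,\delta/\ell\})$, we conclude that

$$\min\{1,\rho^{\theta-1-\alpha}\}\le C(\varepsilon\rho^{-1/2}+\rho^{-1}).$$

For $\theta>1/2+\alpha$ this is impossible, so $d_0\to1$ for every choice of $m$. For $\theta=1/2+\alpha$ it bounds $\varepsilon$, and hence $d_0$, away from zero.

*Negative statement in (b).* By (c), we may assume $(1+\alpha)/2\le\theta\le1/2+\alpha$. Then $t/s\to\infty$, and (13) gives $|\rho_m-\rho|=o(\delta)$. By (7) and $T\ge2^\kappa t$, the two means of $Y$ differ by at least $c\delta$. Thus (F4) gives

$$\delta\le C\varepsilon\big(\sqrt\ell+\delta/\sqrt\rho\big).$$

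This is impossible for $\theta>(1+\alpha)/2$, and it bounds $d_0$ away from zero at equality.

*Negative statement in (a).* By (c), we may assume $0\le\theta<1/2+\alpha$. Use Example 2 with

$$N=\lceil(2z_k)^{1/\beta}\rceil,\qquad n=\lfloor4^{-1/\kappa}N\rfloor .$$

This sequence is admissible, with $T\ge2z_k$ and $t\sim z_k/2$. Consider the event that some leaf is adjacent to a node lying in a triangle.

In $\mathbf G_{N,n}$, the nodes in $(1,2]$ form a clique, whose size lies between $\rho/2$ and $2\rho$ with high probability. Condition on this set of nodes. Since $\rho t^{-\gamma}\le1$, each other node independently lands in $[z_k,2z_k]$ and has exactly one neighbor with probability at least $c\delta/n$. The event therefore has probability at least $1-e^{-c\delta}-o(1)$, which is bounded away from zero.

If $\Delta\to0$, then (13) gives $\rho_m\sim\rho$ and $t_m<z_k$ eventually, for sizes $m$ that approach the infimum. In $\mathbf G_m$, a leaf of the required kind must then have position at most $2z_{k-1}=\rho^{o(1)}$. The expected number of leaves in that range is at most $\rho^{1+o(1)}\exp(-\rho^{1-o(1)})$, which tends to zero. This contradicts $\Delta\to0$. ∎

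## Appendix E: Proof of Theorem 2

Take $t=\sqrt N$ and $\rho=n/\sqrt N$. Then $t\ge\rho$, so $t/s\to\infty$, and

$$\delta/\sqrt\ell=(n/n_*)^{(3-\alpha)/2}.$$

In case (a), we have $\sqrt\ell=o(\delta)$. By (5),

$$\sqrt{2E/\|W\|_1}=\rho+O_P(\sqrt\rho+\delta/\rho)=\rho+o_P(\delta).$$

By (7), the denominator in the definition of $\hat N$ is $(1+o_P(1))(\gamma-1)\|W\|_1\rho^2t^{1-\gamma}$. The numerator is $(1+o_P(1))(\gamma-1)\|W\|_1\rho^2$. Hence $\hat N=(1+o_P(1))t^2$, as claimed.

In case (b), we have $\delta=o(\sqrt\ell)=o(\rho)$. Lemma 1 replaces the two graphs by $\Gamma(\rho,\sqrt N)$ and $\Gamma(\rho,\sqrt{N'})$, and Lemma 3 shows that their distance tends to zero. ∎

## References

[1] Q. Shu, H. Sheng, F. Ji, H. Feng, and B. Hu, "The transferability of downsampled sparse graph convolutional networks," arXiv:2408.17274, 2024.

[2] F. Ji, X. Jian, and W. P. Tay, "Modeling sparse graph sequences and signals using generalized graphons," arXiv:2312.08124, 2023.

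[3] L. Ruiz, L. F. O. Chamon, and A. Ribeiro, "Transferability properties of graph neural networks," *IEEE Trans. Signal Process.*, vol. 71, 2023.

[4] N. Keriven, A. Bietti, and S. Vaiter, "Convergence and stability of graph convolutional networks on large random graphs," in *NeurIPS*, 2020.

[5] T. Le and S. Jegelka, "Limits, approximation and size transferability for GNNs on sparse graphs via graphops," in *NeurIPS*, 2023.

[6] V. Veitch and D. M. Roy, "Sampling and estimation for (sparse) exchangeable graphs," *Ann. Statist.*, vol. 47, 2019.

[7] C. Borgs, J. T. Chayes, H. Cohn, and V. Veitch, "Sampling perspectives on sparse exchangeable graphs," *Ann. Probab.*, vol. 47, 2019.

[8] T. Campbell, J. H. Huggins, J. P. How, and T. Broderick, "Truncated random measures," *Bernoulli*, vol. 25, 2019.

[9] X. Li and T. Campbell, "Truncated simulation and inference in edge-exchangeable networks," *Electron. J. Stat.*, vol. 15, 2021.

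[10] S. Janson, "Asymptotic equivalence and contiguity of some random graphs," *Random Structures Algorithms*, vol. 36, 2010.

[11] F. Caron and J. Rousseau, "On sparsity and power-law properties of graphs based on exchangeable point processes," arXiv:1708.03120, 2017.

[12] J. Xu, D. Zeng, J. Paisley, and Q. Zhao, "Partially observed sparse graphs: The unknown sampling rate is a tail index," arXiv:2609.26199, 2026.

[13] I. J. Good, "The population frequencies of species and the estimation of population parameters," *Biometrika*, vol. 40, 1953.

[14] A. D. Barbour and P. Hall, "On the rate of Poisson convergence," *Math. Proc. Cambridge Philos. Soc.*, vol. 95, 1984.

[15] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford University Press, 2013.

[16] D. R. McDonald, "On local limit theorem for integer-valued random variables," *Theory Probab. Appl.*, vol. 24, 1980.

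[17] Y. Wu and P. Yang, "Minimax rates of entropy estimation on large alphabets via best polynomial approximation," *IEEE Trans. Inf. Theory*, vol. 62, 2016.

[18] Yu. I. Ingster and I. A. Suslina, *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.
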